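\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{A Distributed-Order Pontryagin Maximum Principle\\ with Nontriviality at All but Finitely Many Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bolza problems with a terminal constraint, bounded measurable controls and data of class $C^1$ in the state, where each state component has its own distribution of Caputo orders on $[0,1]$. We prove a maximum principle in which the multiplier pair $(\lambda_0,\lambda(t))$ vanishes at only finitely many times. Their number is at most $C_\varepsilon(1+M)^{1/\alpha_*+\varepsilon}$, where $M$ bounds the state Jacobian of the dynamics along the optimal pair and $\alpha_*>0$ is the least of the top orders of the distributions. The exponent $1/\alpha_*$ cannot be lowered for two states sharing any distribution with no atom at order one. The proof rests on an interpolation inequality for Volterra equations and a descent through dyadic scales. As an application, time-optimal controls have finitely many switchings for controllable single-input systems with a common distribution, provided the nonlinearity acts through the input channel and the control enters affinely with a continuous non-vanishing coefficient.
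\end{abstract}

\section{Introduction}

Derivatives of distributed order average fractional derivatives over a range of orders. They originate in the work of Caputo \cite{caputo} and describe memory effects that have no single time scale, such as ultraslow diffusion \cite{kochubei}.

Variational problems with these operators were studied by Almeida and Morgado \cite{almeida}. Nda\"{\i}rou and Torres obtained a weak maximum principle in Reference \cite{NT0}, and a strong one in Reference \cite{NT} for a Lagrange cost, a free endpoint and a continuous density of orders. More is known for a single order. Bergounioux and Bourdin \cite{BB} treated Bolza costs and terminal constraints; Lin and Yong \cite{LY} considered singular Volterra equations; Moon \cite{moon} added state constraints; and Yusubov and Mahmudov \cite{YM} derived second-order conditions. Incommensurate orders are considered in Reference \cite{NT2}.

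One assertion of the classical maximum principle is absent from these results: that $(\lambda_0,\lambda(t))\neq0$ \emph{at each time} $t$. In References \cite{BB,moon}, the multipliers are only shown to be nontrivial as a whole. This leaves open that the Hamiltonian is identically zero for a set of times of positive measure, on which the maximality condition would be empty. The classical argument uses uniqueness from an intermediate time, and it fails in the presence of memory. Indeed, Cong and Tuan \cite{CT} proved that distinct solutions of scalar or triangular Caputo systems never meet, but that nonzero solutions of planar linear systems can vanish; see also Reference \cite{DDV}. With constant coefficients, analyticity makes such zeros isolated. The coefficients of an adjoint system, however, contain the control and are merely measurable. To our knowledge, it was not known in this case that the zeros form a null set.

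Here, we prove that they form a finite set, and we determine the exponent governing its size. Theorem~\ref{thm} extends the maximum principle of Reference \cite{NT} to measures of orders, Bolza costs and closed targets, and adds that $(\lambda_0,\lambda(t))$ vanishes at most $C_\varepsilon(1+M)^{1/\alpha_*+\varepsilon}$ times. Here $M$ bounds the state Jacobian along the optimal pair and $\alpha_*$ is the least of the top orders. The same bound holds for the zeros of $\lambda$ itself, unless $\lambda\equiv0$, when the running cost does not depend on the state. These bounds are the main novelty, and they appear to be new even for a single Caputo order.

The other conditions of the theorem are obtained by known methods, namely Ekeland's principle \cite{ekeland} and diffuse needle variations, as in References \cite{LiYong,LY,BB,moon}. We do not use the mean value reduction to a single order of Reference \cite{NT}, because the intermediate order depends in general on time. The count of zeros is inspired by Sawyer's approach to unique continuation \cite{sawyer}, adapted to fractional Laplacians by Seo \cite{seo}, in which a Taylor polynomial is subtracted from the fundamental solution. We subtract instead the interpolation polynomial at an arbitrary set of zeros, estimate the remainder by Hermite's contour formula, and then vary that set.

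Section~\ref{sec:pre} collects the facts we need on distributed-order operators. Section~\ref{sec:main} contains the sensitivity analysis (Lemma~\ref{lem:sens}), the count of zeros (Lemmas~\ref{lem:interp}--\ref{lem:start}), the maximum principle (Theorem~\ref{thm}) and its consequences for switchings. The example of Section~\ref{sec:ex} shows that the exponent is optimal for two states with a common distribution having no atom at $1$. Section~\ref{sec:conc} gives conclusions and open questions.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for Euclidean and operator norms, $\#S$ for the cardinality of $S$, and $(v*w)(t)=\int_0^tv(t-s)w(s)ds$. Positive constants $c,C$ may change from line to line. The Riemann--Liouville integrals are $I^\alpha_{a^+}$ and $I^\alpha_{b^-}$, with $I^0$ the identity.

\begin{Definition}\label{def}
A \emph{distribution of orders} is a finite non-negative Borel measure $\mu$ on $[0,1]$ whose \emph{top order} $\bar\alpha=\max\operatorname{supp}\mu$ is positive. We set
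\[
\I^{1-\mu}_{a^+}=\int I^{1-\alpha}_{a^+}d\mu(\alpha),\qquad
\I^{1-\mu}_{b^-}=\int I^{1-\alpha}_{b^-}d\mu(\alpha),
\]
and, for continuous $x$ and integrable $\lambda$,
\[
{}^C\D^\mu_{a^+}x=\frac{d}{dt}\I^{1-\mu}_{a^+}\big(x-x(a)\big),\qquad
\D^\mu_{b^-}\lambda=-\frac{d}{dt}\I^{1-\mu}_{b^-}\lambda,
\]
whenever the functions being differentiated have absolutely continuous representatives.
\end{Definition}

For $d\mu=\psi(\alpha)d\alpha$, these are the operators of Reference \cite{NT} with the time derivative taken outside the integral in $\alpha$. The two forms agree on absolutely continuous functions. Put
\[
\Phi(\zeta)=\int\zeta^\alpha d\mu(\alpha),\qquad \kappa(t)=\frac1{t\,\Phi(1/t)},
\]
where $\zeta$ lies on the Riemann surface of the logarithm. Kernels of the following kind are well known \cite{kochubei}. We give a proof because we need them beyond the right half-plane.

\begin{Lemma}[Fundamental kernel]\label{lem:k}
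There is a function $k$, holomorphic for $|\arg z|<3\pi/4$ and real on $(0,\infty)$, whose Laplace transform is $1/\Phi(s)$ for large $s$. It satisfies $k(t)/\kappa(t)\to1/\Gamma(\bar\alpha)$ as $t\to0^+$. Moreover, for $0<\beta<\bar\alpha$ and $R>0$,
\begin{gather}
\kappa(t)\le\kappa(s)\le C(s/t)^{\beta-1}\kappa(t),\qquad 0<s\le t\le R,\label{kappa}\\
|k(z)|\le C\kappa(|z|)\le C|z|^{\beta-1},\qquad 0<|z|\le R.\label{kbound}
\end{gather}
\end{Lemma}

\begin{proof}
As $r\to\infty$, the probability measures $r^\alpha d\mu(\alpha)/\Phi(r)$ converge weakly to the Dirac mass at $\bar\alpha$. The mass they give to $[\beta,1]$ is therefore bounded below for $r\ge1/R$. Hence $c\rho^\beta\Phi(r)\le\Phi(\rho r)\le\rho\Phi(r)$ for such $r$ and $\rho\ge1$, which is \eqref{kappa}. It also follows that $\Phi(rw)/\Phi(r)\to w^{\bar\alpha}$ locally uniformly in $w$. In particular, there is $r_0$ such that $|\Phi(\zeta)|\ge\Phi(|\zeta|)/2$ for $|\zeta|\ge r_0$ and $|\arg\zeta|\le2\pi$.

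Let $\mathcal H_\rho$ be the Hankel contour formed by the rays $\arg w=\pm3\pi/4$, $|w|\ge\rho$, and the arc joining them through $w=\rho$. Define
\[
k(z)=\frac1{2\pi iz}\int_{\mathcal H_\rho}\frac{e^w}{\Phi(w/z)}dw,\qquad\rho>r_0|z|.
\]
This is holomorphic and independent of $\rho$. For $t>0$, it equals $(2\pi i)^{-1}\int_{\mathcal H_{2r_0}}e^{t\zeta}\Phi(\zeta)^{-1}d\zeta$, which is real. Since $1/\Phi(\zeta)=O(|\zeta|^{-\beta})$, the theorems of Fubini and Cauchy give its Laplace transform. For $|z|\le R$, take $\rho=1+r_0R$. Then $|\Phi(w/z)|\ge\Phi(1/|z|)/2$ on the contour, which gives \eqref{kbound}. Finally, by dominated convergence, $k(t)/\kappa(t)$ tends to $(2\pi i)^{-1}\int_{\mathcal H_\rho}e^ww^{-\bar\alpha}dw=1/\Gamma(\bar\alpha)$.
\end{proof}

\begin{Lemma}[Integral form]\label{lem:int}
Let $g\in L^1$. The equation ${}^C\D^\mu_{a^+}x=g$ is equivalent to $x(t)=x(a)+\int_a^tk(t-s)g(s)ds$ a.e. The equations $\D^\mu_{b^-}\lambda=g$ and $\I^{1-\mu}_{b^-}\lambda(b)=\xi$ are together equivalent to
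\[
\lambda(t)=k(b-t)\xi+\int_t^bk(s-t)g(s)ds\quad\text{a.e.}
\]
\end{Lemma}

\begin{proof}
The operator $\I^{1-\mu}_{0^+}$ is convolution with a measure $\ell$ whose Laplace transform is $\Phi(s)/s$, so $\ell*k=1$. For $y\in L^1$, it follows that $\ell*y=\xi+1*g$ if and only if $y=k\xi+k*g$: convolve the first equation with $k$ and differentiate, or convolve the second with $\ell$. Apply this to $y=x(a+\cdot)-x(a)$, for which $\xi=0$, and to $y=\lambda(b-\cdot)$.
\end{proof}

Write $p(t)=t^{\beta-1}$, so that $p^{*j}(t)=\Gamma(\beta)^jt^{j\beta-1}/\Gamma(j\beta)$ for $j\ge1$. Iteration gives the following standard fact.

\begin{Lemma}[Gr\"onwall inequality]\label{lem:gr}
If $v,w\in L^1(0,T)$ are non-negative and $v\le w+C_0\,p*v$, then $v\le w+\sum_{j\ge1}C_0^j\,p^{*j}*w$. In particular, $\|v\|_\infty\le C\|w\|_\infty$, and $w=O(p)$ implies $v=O(p)$.
\end{Lemma}

The same series shows that Picard iteration yields existence and uniqueness for the linear and globally Lipschitz Volterra equations below.

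\section{Main Results}\label{sec:main}

Let $\mu=(\mu_1,\dots,\mu_n)$ be distributions of orders with top orders $\bar\alpha_i$, and let
\[
\alpha_*=\min_i\bar\alpha_i .
\]
The operators act componentwise, and $k=\operatorname{diag}(k_1,\dots,k_n)$. We consider the problem
\begin{equation}\label{P}
\begin{gathered}
J=\varphi(x(b))+\int_a^bL(t,x(t),u(t))dt\longrightarrow\max,\\
{}^C\D^\mu_{a^+}x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega\quad\text{a.e. on }[a,b],\\
x\in C([a,b],\R^n),\quad u\in L^\infty,\quad x(a)=x_a,\quad x(b)\in\T,
\end{gathered}
\end{equation}
under the following assumptions:
\begin{itemize}
\item The sets $\Omega\subset\R^m$ and $\T\subset\R^n$ are closed, and $\varphi$ is of class $C^1$.
\item The functions $f$ and $L$ are measurable in $t$, continuous in $(x,u)$ and of class $C^1$ in $x$.
\item The functions $f$, $L$, $f_x$ and $L_x$ are bounded on bounded sets.
\end{itemize}
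An admissible pair $(x^*,u^*)$ is called optimal if it maximizes $J$ among admissible pairs whose state is uniformly close to $x^*$. The limiting normal cone $N_\T(z)$ is the closed cone of all limits of vectors $\rho_j(z_j-z_j')$, where $\rho_j\ge0$, $z_j\to z$, and $z_j'$ is a point of $\T$ nearest to $z_j$.

An affine change of time takes $[a,b]$ to $[0,1]$. It replaces $d\mu_i$ by $(b-a)^{-\alpha}d\mu_i$, multiplies $L$ and the adjoint variable by $b-a$, and changes neither $\alpha_*$ nor the values of $f$. In all lemmas and proofs, we therefore take $[a,b]=[0,1]$. We also fix $\beta\in(0,\alpha_*)$.

\subsection{Sensitivity Analysis}

Let $(x^*,u^*)$ be optimal. Multiplying $f$ and $L$ by a smooth cutoff equal to $1$ near the range of $x^*$, we may assume that they vanish for large $|x|$. For $R\ge\|u^*\|_\infty$, let $\mathcal U_R$ be the set of measurable controls with values in $\Omega$ and $|u|\le R$. It is complete for the metric $d(u,v)=\operatorname{meas}\{u\ne v\}$. Each $u\in\mathcal U_R$ has a unique trajectory $x_u$ and a cost $J[u]$.

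For $u,v\in\mathcal U_R$, put $\Delta f=f(\cdot,x_u,v)-f(\cdot,x_u,u)$, and define $\Delta L$ likewise. With derivatives evaluated along $(x_u,u)$, define $\eta=\eta[u,v]$ and $J'[u,v]$ by
\begin{equation}\label{var}
\eta=k*(f_x\eta+\Delta f),\qquad
J'[u,v]=\nabla\varphi(x_u(1))\cdot\eta(1)+\int_0^1(L_x\cdot\eta+\Delta L)dt.
\end{equation}

\begin{Lemma}[Continuity and differentiability]\label{lem:sens}
For fixed $v$, the quantities $x_u$, $\eta[u,v]$ (in the uniform norm), $J[u]$ and $J'[u,v]$ are continuous in $u\in\mathcal U_R$. Given $u$ and $v$, there are $u^\theta\in\mathcal U_R$, $0<\theta<1$, such that $d(u^\theta,u)\le\theta$ and
\[
\|x_{u^\theta}-x_u-\theta\eta[u,v]\|_\infty=o(\theta),\qquad J[u^\theta]=J[u]+\theta J'[u,v]+o(\theta).
\]
\end{Lemma}

\begin{proof}
By \eqref{kbound}, $k\in L^r$ for some $r>1$. Hence, if uniformly bounded functions tend to zero in measure, their convolutions with $k$ tend to zero uniformly. Continuity follows by subtracting the equations for two controls and applying this remark and Lemma~\ref{lem:gr}.

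Let $E=\bigcup_{j=0}^{N-1}[j/N,(j+\theta)/N)$. As $N\to\infty$, $1_E-\theta$ tends to zero weakly-$*$ in $L^\infty$. Thus $k*((1_E-\theta)\Delta f)\to0$ pointwise, and uniformly by equicontinuity. Choose $N$ so that this function and $\int_0^1(1_E-\theta)\Delta L\,dt$ are bounded by $\theta^2$. Let $u^\theta=v$ on $E$ and $u^\theta=u$ elsewhere. Then $z=x_{u^\theta}-x_u$ satisfies
\[
z=k*\big(f(\cdot,x_u+z,u^\theta)-f(\cdot,x_u,u^\theta)\big)+\theta\,k*\Delta f+O(\theta^2),
\]
so $\|z\|_\infty\le C\theta$. The difference in parentheses equals $f_x(\cdot,x_u,u)z+\theta r_\theta$, where $r_\theta$ is uniformly bounded and tends to zero in measure. Lemma~\ref{lem:gr} now gives $\|z-\theta\eta\|_\infty=o(\theta)$. The same decomposition applied to $L$ gives the expansion of $J$.
\end{proof}

\subsection{Zeros of Solutions to Volterra Equations}

In this subsection, $K$ is any rectangular matrix function such that
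\begin{equation}\label{K}
K\text{ is holomorphic on }\Sigma=\{0<|z|<4,\ |\arg z|<3\pi/4\},\qquad|K(z)|\le C_K|z|^{\beta-1}.
\end{equation}
We consider a vector $\xi$ and functions $y$ and $g\in L^1$ with
\begin{equation}\label{V}
y=K\xi+K*g\quad\text{on }(0,1],\qquad|g|\le M|y|\quad\text{a.e.}
\end{equation}
By Lemma~\ref{lem:gr}, $y$ and $g$ are $O(p)$. Cauchy's estimate gives $|K'(t)|\le Ct^{\beta-2}$, so convolution with $K$ maps bounded functions to $\beta$-H\"older functions. Splitting off the part of $g$ near $0$, we see that $y$ is locally $\beta$-H\"older on $(0,1]$.

For a non-empty finite set $S\subset(0,1]$ and $t\in[0,1]\setminus S$, put
\[
\omega_S(t)=\prod_{\tau\in S}(t-\tau),\qquad W_S=\frac1{|\omega_S|},\qquad\phi_S=\log W_S,\qquad q_S=|\phi_S'|+\sqrt{\phi_S''}.
\]
Thus $\phi_S'(t)=-\sum_\tau(t-\tau)^{-1}$, $\phi_S''(t)=\sum_\tau(t-\tau)^{-2}$ and $q_S\ge1$.

\begin{Lemma}[Interpolation inequality]\label{lem:interp}
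Let $0\le\gamma<\beta$ and suppose that $y$ vanishes on $S$. Then, for $t\in(0,1]\setminus S$,
\[
|y(t)|W_S(t)\le Ct^{\beta-1}|\xi|W_S(0)+C\int_0^1|t-s|^{\beta-\gamma-1}q_S(s)^{-\gamma}|g(s)|W_S(s)ds,
\]
where $C$ depends only on $C_K$, $\beta$ and $\gamma$, and not on $S$.
\end{Lemma}

\begin{proof}
Write $\omega=\omega_S$. Let $K_+(r)=K(r)$ for $r>0$ and $K_+(r)=0$ otherwise. For $s\in[0,1]\setminus(S\cup\{t\})$, define
\[
Q(t,s)=\frac{K_+(t-s)}{\omega(t)}+\sum_{\tau\in S}\frac{K_+(\tau-s)}{(\tau-t)\,\omega'(\tau)}.
\]
Since $y(\tau)=0$ on $S$, equation \eqref{V} gives $y(t)/\omega(t)=Q(t,0)\xi+\int_0^1Q(t,s)g(s)ds$. It thus suffices to prove, for every $\gamma\in[0,\beta)$, that
\begin{equation}\label{Q}
|\omega(s)Q(t,s)|\le C|t-s|^{\beta-\gamma-1}q^{-\gamma},\qquad q=q_S(s).
\end{equation}
For the term with $\xi$, we use the case $\gamma=0$.

Put $e_\tau=1/(s-\tau)$ and $\rho=(\sum e_\tau^2)^{1/2}$, so that $|e_\tau|\ge1$ and $q=|\sum e_\tau|+\rho$. Let $\mathcal C_1$ be the path
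\[
z=X(r)+ir,\quad|r|\le2,\qquad X(r)=\pm\tfrac14\min(|r|,1/\rho),
\]
with the sign chosen so that $X\sum e_\tau\ge0$. Close it by a path $\mathcal C_2$ along the lines $\operatorname{Im}z=\pm2$ and $\operatorname{Re}z=3$. The resulting contour passes through $0$, encloses $(0,1]$ and leaves $[-1,0)$ outside. Apart from $0$, it lies in $\Sigma$ together with its interior. With positive orientation, the residue theorem gives
\begin{equation}\label{res}
\omega(s)Q(t,s)=\frac1{2\pi i}\int_{\mathcal C_1\cup\mathcal C_2}\frac{K(z)}{(s+z-t)\,\Pi(z)}dz,\qquad\Pi(z)=\prod_{\tau\in S}(1+e_\tau z).
\end{equation}
The origin causes no difficulty, since an indentation of radius $\delta$ contributes $O(\delta^\beta)$.

On $\mathcal C_2$, we have $|s+z-t|\ge2$ and $|1+e_\tau z|\ge2|e_\tau|\ge2$. A product of numbers not smaller than $2$ is at least their sum, so $|\Pi|\ge2\sum|e_\tau|\ge q$. Hence $\mathcal C_2$ contributes at most $C/q$ to \eqref{res}.

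On $\mathcal C_1$, we have $|e_\tau X|\le\rho|X|\le1/4$, and therefore
\[
|1+e_\tau z|^2\ge(1+e_\tau X)^2(1+e_\tau^2r^2/2).
\]
Using $\log(1+w)\ge w-w^2$ for $|w|\le1/4$, and $|X|(1+\rho|r|)\ge|r|/4$, we obtain
\[
|\Pi(z)|\ge e^{X\sum e_\tau-1/16}\Big(1+\frac{\rho^2r^2}2\Big)^{1/2}
\ge c\Big(1+|X|\,\Big|\sum e_\tau\Big|\Big)(1+\rho|r|)\ge c(1+q|r|).
\]
Also $|s+z-t|\ge c(|r|+|t-s|)$, because $|X|\le|r|/4$. As $1+q|r|\ge(q|r|)^\gamma$, the path $\mathcal C_1$ contributes at most
\[
Cq^{-\gamma}\int_0^\infty\frac{r^{\beta-\gamma-1}}{r+|t-s|}dr=Cq^{-\gamma}|t-s|^{\beta-\gamma-1}.
\]
Since $q\ge1$ and $|t-s|\le1$, this proves \eqref{Q}.
\end{proof}

The inequality gains a small factor only where $q_S$ is large, and $\phi_S'$ vanishes between any two consecutive points of $S$. We overcome this by comparing different sets $S$.

\begin{Lemma}[Number of zeros]\label{lem:count}
Let $0<\gamma<\beta$ and $\Lambda\ge2$. Suppose that $M\le\Lambda^\gamma$ and that $|y(t_0)|\ge|\xi|/\Lambda>0$ for some $t_0\in[1/\Lambda,1]$. Then $y$ has at most $C\Lambda\log^3\Lambda$ zeros in $(t_0,1]$, where $C$ depends only on $C_K$, $\beta$ and $\gamma$.
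\end{Lemma}

\begin{proof}
The hypotheses persist when $\Lambda$ increases, so we may assume that $\Lambda$ is large in terms of $C_K,\beta,\gamma$. Let $Z$ be any finite set of zeros in $(t_0,1]$, and put $Y(t)=t^{1-\beta}|y(t)|$.

\emph{Step 1: almost maximal points.} Let $S\subset Z$ with $\#S\ge3\Lambda\log\Lambda$, and let $m_S$ be the supremum of $YW_S$ on $(0,1]\setminus S$. We claim that there is a point $s_S$ with
\begin{equation}\label{sS}
q_S(s_S)\le\Lambda,\qquad Y(s_S)W_S(s_S)\ge m_S/\Lambda>0.
\end{equation}
In particular, $s_S\notin Z$.

Fix $\gamma'\in(\gamma,\beta)$, and let $P$ be the integral operator on $(0,1]$ with kernel $|t-s|^{\beta-\gamma'-1}$. Splitting the integral at $s=t/2$ gives $Pp\le Cp$. By Young's inequality, some power of $P$ maps $L^1$ into bounded functions. The function $v=|y|W_S$ is integrable, by H\"older continuity of $y$ at the points of $S$. Lemma~\ref{lem:interp} gives $v\le C'(p+Pv)$ for some finite $C'$. Iterating, we find $v=O(p)$, that is, $m_S<\infty$.

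Apply Lemma~\ref{lem:interp} again with exponent $\gamma'$, and split the integral according to whether $q_S>\Lambda$:
\[
m_S\le C|\xi|W_S(0)+C\Lambda^{\gamma-\gamma'}m_S+C\Lambda^\gamma\sup_{\{q_S\le\Lambda\}}YW_S,
\]
where an empty supremum is zero. We have $|\xi|\le\Lambda^2Y(t_0)$ and
\[
\frac{W_S(0)}{W_S(t_0)}=\prod_{\tau\in S}\Big(1-\frac{t_0}\tau\Big)\le e^{-t_0\#S}\le\Lambda^{-3}.
\]
For large $\Lambda$, the first two terms therefore add up to at most $m_S/2$. Since $m_S>0$ and $\gamma<1$, claim \eqref{sS} follows.

\emph{Step 2: comparison of two sets.} Let $S\subsetneq S'$ be two such sets. Write $G=S'\setminus S$, $s=s_S$ and $s'=s_{S'}$. By \eqref{sS},
\[
(YW_{S'})(s')\ge\Lambda^{-1}(YW_{S'})(s),\qquad(YW_S)(s)\ge\Lambda^{-1}(YW_S)(s').
\]
Multiplying these inequalities and taking logarithms gives
\begin{equation}\label{mono}
\phi_G(s')\ge\phi_G(s)-2\log\Lambda.
\end{equation}
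Let $I$ be the closed interval with endpoints $s$ and $s'$. We show that the following is \emph{impossible}:
\begin{equation}\label{imp}
I\cap S'=\emptyset\qquad\text{and}\qquad|\phi_G'|\ge4\Lambda\log\Lambda\ \text{ on }I.
\end{equation}
Suppose that \eqref{imp} holds with $\phi_G'>0$; the other sign is symmetric. Then
\[
\phi_S'(s)-\phi_S'(s')=\phi_S'(s)-\phi_{S'}'(s')+\phi_G'(s')\ge4\Lambda\log\Lambda-2\Lambda\ge2\Lambda.
\]
As $\phi_S'$ increases on $I$, we have $s'<s$. Then \eqref{mono} forces $s-s'\le1/(2\Lambda)$. The function $\phi_S''$ is convex on $I$, and it is at most $\Lambda^2$ at both endpoints, by \eqref{sS} and $\phi_S''\le\phi_{S'}''$. Thus $\phi_S'(s)-\phi_S'(s')\le\Lambda/2$, a contradiction.

\emph{Step 3: removal of sparse zeros.} Choose $j_*$ with $8\Lambda\le2^{j_*}<16\Lambda$. For $0\le j\le j_*$, put
\[
r_j=2^{-j},\qquad n_j=\lceil48\,r_j\Lambda\log\Lambda\rceil,\qquad\text{so that}\quad3\log\Lambda\le n_j\le96\,r_j\Lambda\log\Lambda.
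\]
For each of these $j$, partition $(0,1]$ into half-open intervals of length $r_j/4$. Whenever an interval of level $j$ contains at least one, but fewer than $14(j_*+2)n_j$, of the remaining points of $Z$, delete those points. Repeat until no deletion is possible. Each interval is used at most once, so the number of deleted points is at most
\[
\sum_{j=0}^{j_*}\frac4{r_j}\,14(j_*+2)n_j\le C\Lambda\log^3\Lambda.
\]
It remains to prove that the surviving set $Z'$ is empty.

Suppose it is not. Distribute its points cyclically, in increasing order, among classes $Z_{-1},Z_0,\dots,Z_{j_*}$. Then, for every $\tau\in Z'$ and $0\le j\le j_*$, each class has at least $14n_j$ points within distance $r_j/4$ of $\tau$.

\emph{Step 4: descent through the scales.} We show by induction on $j=0,\dots,j_*$ that there are $S$ and $\tau\in Z'$ with
\begin{equation}\label{ind}
Z_{-1}\subset S\subset Z_{-1}\cup\dots\cup Z_{j-1},\qquad|s_S-\tau|\le r_j.
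\end{equation}
For $j=0$, take $S=Z_{-1}$, which has at least $14n_0\ge3\Lambda\log\Lambda$ points.

Assume \eqref{ind}, and write $r=r_j$. Form $S\subset S_1\subset\dots\subset S_{14}$ by adding, at each stage, $n_j$ new points of $Z_j$ within distance $r/4$ of $\tau$. Let $s_i=s_{S_i}$. Then
\begin{equation}\label{near}
|s_i-\tau|\le3r,\qquad i=1,\dots,14.
\end{equation}
Otherwise, each point of $G=S_i\setminus S$ would be more than twice as far from $s_i$ as from $s_S$. This would give $\phi_G(s_i)\le\phi_G(s_S)-n_j\log2$, contradicting \eqref{mono} because $3\log2>2$.

Let $j<j_*$, and suppose that $\dist(s_i,Z')>r/2$ for all $i$. By \eqref{near}, there are $i<l$ with $|s_i-s_l|\le6r/13<r/2$. The interval $I$ between these two points misses $Z'$ and lies at distance more than $r/2$ from $\tau$. Hence all points of $G=S_l\setminus S_i$ lie on the same side of $I$, within distance $4r$ of each of its points. It follows that $|\phi_G'|\ge n_j/(4r)\ge12\Lambda\log\Lambda$ on $I$, which is the impossible situation \eqref{imp}. Therefore some $S_i$ satisfies \eqref{ind} at level $j+1$, with a new point $\tau$.

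Finally, at level $j=j_*$, inequality \eqref{near} puts $s_1$ within distance $4r$ of a point of $S_1$. Then $q_{S_1}(s_1)\ge1/(4r)\ge2\Lambda$, contradicting \eqref{sS}. Hence $Z'$ is empty.
\end{proof}

We still have to exclude zeros near $t=0$. Call an integrable function $w$ \emph{regular} if, for some $t_1,C_1>0$,
\begin{equation}\label{reg}
w(t)>0\quad\text{and}\quad(p*w)(t)\le C_1t^\beta w(t)\qquad\text{for }0<t\le t_1.
\end{equation}
By the beta integral, a positive $w$ is regular if $w(s)\le C(s/t)^{\beta-1}w(t)$ for small $s\le t$. Regularity passes to functions comparable to $w$ near $0$. It also passes to $w*v$ when $v$ is integrable and positive near $0$. By Lemma~\ref{lem:k}, all convolution products of the kernels $k_i$ are thus regular.

\begin{Lemma}[Initial interval]\label{lem:start}
Suppose that $w=|K\xi|$ satisfies \eqref{reg}. If $t_0\le\min(t_1,1)$ and $3C_KC_1Mt_0^\beta\le1$, then $|y|\ge w/2$ on $(0,t_0]$. Consequently, $y$ has finitely many zeros in $(0,1]$.
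\end{Lemma}

\begin{proof}
On $(0,t_0]$, we have $|y|\le w+C_KM\,p*|y|$ and $C_KM\,p*w\le w/3$. Lemma~\ref{lem:gr} gives $|y|\le3w/2$. Hence $|y-K\xi|\le C_KM\,p*|y|\le w/2$. For the last assertion, apply Lemma~\ref{lem:count} with $\Lambda$ sufficiently large.
\end{proof}

\subsection{The Maximum Principle with Pointwise Nontriviality}

We can now prove the main result. The Hamiltonian is
\[
H(t,x,u,\lambda_0,\lambda)=\lambda_0L(t,x,u)+\lambda\cdot f(t,x,u).
\]

\begin{Theorem}[Pontryagin maximum principle for \eqref{P}]\label{thm}
Let $(x^*,u^*)$ be optimal for \eqref{P}, and let $M=\operatorname{ess\,sup}_t|f_x(t,x^*(t),u^*(t))|$. Then there are $\lambda_0\ge0$ and $\nu\in N_\T(x^*(b))$, not both zero, and $\lambda\in L^1\cap C([a,b),\R^n)$, which satisfy:
\begin{itemize}
\item the maximality condition
\begin{equation}\label{max}
H(t,x^*(t),u^*(t),\lambda_0,\lambda(t))=\max_{v\in\Omega}H(t,x^*(t),v,\lambda_0,\lambda(t))\quad\text{a.e.};
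\end{equation}
\item the adjoint system
\begin{equation}\label{adj}
\D^\mu_{b^-}\lambda(t)=\frac{\partial H}{\partial x}(t,x^*(t),u^*(t),\lambda_0,\lambda(t))\quad\text{a.e.};
\end{equation}
\item the transversality condition
\begin{equation}\label{trans}
\I^{1-\mu}_{b^-}\lambda(b)=\xi,\qquad\text{where }\xi=\lambda_0\nabla\varphi(x^*(b))-\nu;
\end{equation}
\item the pointwise nontriviality condition: for every $\varepsilon>0$,
\begin{equation}\label{nontriv}
\#\{t\in[a,b):(\lambda_0,\lambda(t))=0\}\le C_\varepsilon(1+M)^{1/\alpha_*+\varepsilon},
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$, $\mu$ and $b-a$.
\end{itemize}
Moreover, suppose that $\lambda_0L_x(t,x^*(t),u^*(t))=0$ a.e. Then either $\xi=0$ and $\lambda\equiv0$, or the number of zeros of $\lambda$ in $[a,b)$ obeys the bound in \eqref{nontriv}.
\end{Theorem}

\begin{proof}
We first construct the multipliers. On $\mathcal U_R$, consider the continuous functional
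\[
F_\delta(u)=\Big[\big(J[u^*]-J[u]+\delta\big)_+^2+\dist(x_u(1),\T)^2\Big]^{1/2},
\]
for which $F_\delta(u^*)=\delta$. By Ekeland's principle \cite{ekeland}, there is $u_\delta$ with $d(u_\delta,u^*)\le\sqrt\delta$ that minimizes $F_\delta+\sqrt\delta\,d(\cdot,u_\delta)$. For small $\delta$, optimality of $u^*$ implies $F_\delta(u_\delta)>0$. Let $z_\delta$ be a point of $\T$ nearest to $x_{u_\delta}(1)$, and define the unit vector
\[
(\lambda_0^\delta,\nu^\delta)=\frac{\big((J[u^*]-J[u_\delta]+\delta)_+,\ x_{u_\delta}(1)-z_\delta\big)}{F_\delta(u_\delta)}.
\]
Replacing $\dist(x_u(1),\T)$ by $|x_u(1)-z_\delta|$ gives a majorant of $F_\delta$ that agrees with it at $u_\delta$. Differentiating this majorant along the variations of Lemma~\ref{lem:sens}, we obtain
\[
\lambda_0^\delta J'[u_\delta,v]-\nu^\delta\cdot\eta[u_\delta,v](1)\le\sqrt\delta\qquad\text{for all }v\in\mathcal U_R.
\]
Let $\delta\to0$ and then $R\to\infty$, along subsequences for which the unit vectors converge. We get a unit vector $(\lambda_0,\nu)\in[0,\infty)\times N_\T(x^*(1))$ such that, for every bounded control $v$ with values in $\Omega$ and $\eta=\eta[u^*,v]$,
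\begin{equation}\label{vi}
\xi\cdot\eta(1)+\lambda_0\int_0^1(L_x\cdot\eta+\Delta L)dt\le0.
\end{equation}

Next, let $\lambda$ be the solution of
\begin{equation}\label{adjint}
\lambda(t)=k(1-t)\xi+\int_t^1k(s-t)\big(f_x^\top\lambda+\lambda_0L_x\big)(s)ds.
\end{equation}
It is $O((1-t)^{\beta-1})$ and continuous on $[0,1)$. By Lemma~\ref{lem:int}, it satisfies \eqref{adj} and \eqref{trans}. Multiply \eqref{adjint} by $f_x\eta+\Delta f$ and integrate. Fubini's theorem and \eqref{var} give, after cancelling $\int\lambda\cdot f_x\eta\,dt$,
\begin{equation}\label{dual}
\int_0^1\lambda\cdot\Delta f\,dt=\xi\cdot\eta(1)+\lambda_0\int_0^1L_x\cdot\eta\,dt.
\end{equation}
Thus \eqref{vi} reads $\int_0^1(\lambda\cdot\Delta f+\lambda_0\Delta L)dt\le0$. Take $v$ equal to a constant on an arbitrary measurable set and equal to $u^*$ elsewhere. Letting the constant run through a countable dense subset of $\Omega$ proves \eqref{max}.

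Suppose now that $\lambda_0L_x=0$ a.e. If $\xi=0$, then $\lambda\equiv0$ by uniqueness, so let $\xi\ne0$. The function $y(t)=\lambda(1-t)$ satisfies \eqref{V} with $K=k$. By Lemma~\ref{lem:k}, $|k\xi|$ is comparable to $\max_i\kappa_i|\xi_i|$ on an interval $(0,t_1]$, with $t_1$ and the constants independent of $\xi$. By \eqref{kappa}, it satisfies \eqref{reg} uniformly in $\xi$, and it is at least $c|\xi|$ on that interval.

Lemma~\ref{lem:start}, with $t_0=c(1+M)^{-1/\beta}$, shows that $y$ has no zero in $(0,t_0]$ and that $|y(t_0)|\ge c|\xi|$. For $0<\gamma<\beta$, Lemma~\ref{lem:count} then applies with $\Lambda=C(1+M)^{1/\gamma}$. Hence $\lambda$ has at most
\[
C(1+M)^{1/\gamma}\log^3(2+M)
\]
zeros. Choosing $\gamma<\beta<\alpha_*$ with $1/\gamma<1/\alpha_*+\varepsilon$ proves the last assertion of the theorem.

Finally, if $\lambda_0>0$, the set in \eqref{nontriv} is empty. If $\lambda_0=0$, then $\xi=-\nu\ne0$, and the bound just proved gives \eqref{nontriv}.
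\end{proof}

\begin{Remark}
If $\T=\R^n$ and $\varphi=0$, then $\nu=\xi=0$ and we may take $\lambda_0=1$. With $d\mu_i=\psi(\alpha)d\alpha$, conditions \eqref{max}--\eqref{trans} are then those of Theorem~1 in Reference \cite{NT}, read almost everywhere and in the sense of Definition~\ref{def}.
\end{Remark}

Since $K$ may be rectangular, the method also applies to switching functions. Case (i) below concerns the free-endpoint problem of Reference \cite{NT} and includes the example given there.

\begin{Corollary}[Switching functions]\label{cor:sw}
In Theorem~\ref{thm}, the function $\sigma$ has finitely many zeros in $[a,b)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\T=\R^n$, $\varphi=0$, $\lambda_0=1$, $L=c_1\cdot x+c_2\cdot f$ with constant vectors $(c_1,c_2)\ne0$, and $\sigma=\lambda+c_2$.
\item[(ii)] $\xi\ne0$, $\lambda_0L_x=0$ a.e., $f=Ax+Bh(t,x,u)$ with constant matrices $A,B$ and with $h$ as regular as $f$, and $\sigma=B^\top\lambda$. Here we require one of the following:
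\begin{itemize}
\item $\mu_1=\dots=\mu_n$ and $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$;
\item $Ax=(x_2,\dots,x_n,0)^\top$ and $B=(0,\dots,0,1)^\top$, with arbitrary $\mu_i$.
\end{itemize}
\end{enumerate}
\end{Corollary}

\begin{proof}
Let $y(t)=\sigma(1-t)$, with coefficients also evaluated at time $1-t$. By Lemma~\ref{lem:start}, it suffices to write $y$ in the form \eqref{V} with a free term whose norm is regular. Convolutions extend holomorphically to $\Sigma$ by $(v*w)(z)=z\int_0^1v(z-rz)w(rz)dr$, with the same beta-integral bounds as on the real axis.

(i) By \eqref{adjint}, $y=y_0+k*(f_x^\top y)$, where $y_0=c_2+(1*k)c_1$. This is \eqref{V} for the block matrix $K=[\,y_0\ \ k\,]$, the vector $(1,0,\dots,0)^\top$ and $g=(0,f_x^\top y)$. Near $0$, $|y_0|$ is comparable to $1$ if $c_2\ne0$, and is positive and increasing if $c_2=0$. It is thus regular.

(ii) Put $K=B^\top\sum_{j\ge0}(kA^\top)^{*j}*k$, the term $j=0$ being $k$. The formula for $p^{*j}$ shows that $K$ satisfies \eqref{K}. Solving the constant-coefficient part of \eqref{adjint} gives $y=K\xi+K*(h_x^\top y)$. In the two cases, respectively,
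\[
K\xi=\sum_{j\ge0}k_1^{*(j+1)}B^\top(A^\top)^j\xi,\qquad K\xi=\sum_{i=1}^n\xi_i\,k_i*\dots*k_n.
\]
Some coefficient is nonzero; in the first case, this follows from the rank condition. Let $w$ be the shortest convolution product with a nonzero coefficient, and call that coefficient $e$. Then $K\xi=we+w*E$ with $E=O(p)$. Since $w$ is regular, $|w*E|\le Ct^\beta w$ near $0$. Thus $|K\xi|$ is comparable to $w$ near $0$, and is regular.
\end{proof}

The next statement is a fractional counterpart of finite switching theorems for ordinary systems, such as those of Sussmann \cite{sussmann}.

\begin{Corollary}[Bang-bang controls]\label{cor:bb}
Let $\Omega=[-1,1]$ and $f=Ax+B\big(h_0(t,x)+h_1(t,x)u\big)$, where $B$ is a column and $h_1$ is continuous and nowhere zero. Let $A,B,\mu$ satisfy one of the two conditions listed in Corollary~\ref{cor:sw}(ii). Suppose that either
\begin{itemize}
\item $(x^*,u^*)$ is optimal for \eqref{P}, with $L=0$ and $\nabla\varphi(x^*(b))\notin N_\T(x^*(b))$; or
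\item $(x^*,u^*)$ is admissible and time-optimal, that is, no controlled trajectory from $x_a$ reaches $\T$ before time $b$.
\end{itemize}
Then $u^*$ agrees a.e. with a control that takes only the values $\pm1$ and switches finitely many times.
\end{Corollary}

\begin{proof}
In the first case $\xi\ne0$, since otherwise $\lambda_0>0$ and $\nabla\varphi(x^*(1))=\nu/\lambda_0\in N_\T(x^*(1))$.

In the second case, choose $t_\delta<1$ with $t_\delta\to1$ and $\dist(x^*(t_\delta),\T)\le\delta$. Apply Ekeland's principle as in the proof of Theorem~\ref{thm}, now to $F_\delta(u)=\dist(x_u(t_\delta),\T)$. Time optimality gives $F_\delta(u_\delta)>0$. We obtain unit vectors $\nu^\delta$ with $-\nu^\delta\cdot\eta[u_\delta,v](t_\delta)\le\sqrt\delta$. In the limit, \eqref{vi} holds with $\lambda_0=0$ and $|\xi|=1$, and \eqref{adjint} and \eqref{max} follow as before.

The proof of Corollary~\ref{cor:sw}(ii) uses only \eqref{adjint}, so in both cases $B^\top\lambda$ has finitely many zeros. By \eqref{max}, $u^*(t)=\operatorname{sign}\big(h_1(t,x^*(t))B^\top\lambda(t)\big)$ a.e.
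\end{proof}

\section{An Illustrative Example}\label{sec:ex}

We now show that the exceptional times in \eqref{nontriv} can occur for every choice of multipliers, and that $1/\alpha_*$ cannot be replaced by a smaller number.

\begin{Proposition}\label{prop}
Let $[a,b]=[0,1]$, $n=m=2$, $\mu_1=\mu_2$ and $\mu_1(\{1\})=0$. Given $\varepsilon>0$, there is $C$ with the following property. For every large integer $N$, some problem \eqref{P} has an optimal pair with $M\le CN^{\alpha_*+\varepsilon}$ for which every $(\lambda_0,\lambda)$ satisfying \eqref{max}--\eqref{trans} vanishes at $t=0,1/N,\dots,(N-1)/N$.
\end{Proposition}

\begin{proof}
Take $\beta\in(0,\alpha_*)$ with $\alpha_*-\beta\le\varepsilon$. Let $k$ now denote the common scalar kernel, and write $\D={}^C\D^{\mu_1}_{0^+}$. As $\mu_1$ has no atom at $1$, the measure $\ell$ in the proof of Lemma~\ref{lem:int} is a function, with
\[
\ell(t)=\int\frac{t^{-\alpha}}{\Gamma(1-\alpha)}d\mu_1(\alpha),\qquad
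\varrho(t):=-\ell'(t)=\int\frac{\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)}d\mu_1(\alpha).
\]
The function $\varrho$ is positive and decreasing, and $N^{-1}\varrho(1/N)\ge cN^\beta$.

Suppose that a smooth function $v$ vanishes near $0$ and satisfies $|v^{(l)}(t)|\le\Theta N^l3^{Nt}$ for $l\le2$. Then $\D v=\ell*v'$ and $(\D v)'=\ell*v''$. Since $\int_0^\infty\ell(r)3^{-Nr}dr\le\Phi(N)/N\le CN^{\alpha_*-1}$, we get
\begin{equation}\label{Dv}
|\D v(t)|+N^{-1}|(\D v)'(t)|\le C\Theta N^{\alpha_*}3^{Nt}.
\end{equation}

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Choose smooth $\chi_1,\chi_2\ge0$ of integral one, with disjoint supports in $(0,1/2)$. Define
\begin{gather*}
v_0(t)=(1-\chi(Nt))\Big(3^{Nt}\sin(\pi Nt)-\frac{k(t)}{\kappa(1/N)}\Big),\\
v_i(t)=v_0(t)+\sum_{j=1}^Nc_{ij}\,\chi_i(j-Nt),\qquad i=1,2.
\end{gather*}
By \eqref{kappa}, \eqref{kbound} and Cauchy's estimates, \eqref{Dv} applies to $v_0$ with $\Theta=C$.

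We determine the $c_{ij}$ by requiring $\D v_i(j/N)=0$ for $j=1,\dots,N$. This is the triangular system
\[
\sum_{l=1}^jd_{i,j-l}\,c_{il}=\D v_0(j/N),\qquad d_{i,l}=\frac1N\int\chi_i(r)\,\varrho\Big(\frac{l+r}N\Big)dr.
\]
Here $0<d_{i,l}\le d_{i,0}$ and $d_{i,0}\ge cN^\beta$. Thus $|c_{ij}|\le CN^{\alpha_*-\beta}3^j+\sum_{l<j}|c_{il}|$, and induction gives $|c_{ij}|\le2CN^{\alpha_*-\beta}3^j$. Hence \eqref{Dv} applies to $v_1$ and $v_2$ with $\Theta=CN^\varepsilon$. As $g=(\D v_1,\D v_2)$ vanishes at the points $j/N$, it follows that
\begin{equation}\label{g}
|g(t)|\le CN^{\alpha_*+\varepsilon}\,3^{Nt}\dist(Nt,\{1,\dots,N\}).
\end{equation}

Let $\xi^\circ=(1,1)/\kappa(1/N)$ and $y=k\xi^\circ+(v_1,v_2)$. By Lemma~\ref{lem:int}, $y=k\xi^\circ+k*g$. Also $y(j/N)=0$ for $j=1,\dots,N$. Because the supports of $\chi_1$ and $\chi_2$ are disjoint, at each $t$ at least one component of $y$ equals
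\[
\chi(Nt)\frac{k(t)}{\kappa(1/N)}+(1-\chi(Nt))\,3^{Nt}\sin(\pi Nt).
\]
For large $N$, Lemma~\ref{lem:k} shows that this is at least $c$ when $Nt\le1/2$. Consequently, $|y(t)|\ge c\,3^{Nt}\dist(Nt,\{1,\dots,N\})$ on $(0,1]$. By \eqref{g}, the matrix defined a.e. by
\[
A(1-t)=\frac{y(t)g(t)^\top}{|y(t)|^2}
\]
satisfies $|A|\le CN^{\alpha_*+\varepsilon}$. The function $\lambda^\circ(t)=y(1-t)$ solves $\D^\mu_{1^-}\lambda^\circ=A^\top\lambda^\circ$ with $\I^{1-\mu}_{1^-}\lambda^\circ(1)=\xi^\circ$.

Put $u^*=\lambda^\circ/|\lambda^\circ|$, and consider the problem
\begin{gather*}
-\int_0^1u^*(t)\cdot u(t)\,dt\longrightarrow\max,\qquad{}^C\D^\mu_{0^+}x=A(t)x+u,\\
|u(t)|\le1,\qquad x(0)=0,\qquad\xi^\circ\cdot x(1)\ge\int_0^1|\lambda^\circ(t)|dt.
\end{gather*}
As in \eqref{dual}, every trajectory satisfies $\xi^\circ\cdot x(1)=\int_0^1\lambda^\circ\cdot u\,dt$. Thus $u^*$ is the only admissible control, and it is optimal. Any normal vector to the target has the form $\nu=-\theta\xi^\circ$ with $\theta\ge0$, so \eqref{adj} and \eqref{trans} give $\lambda=\theta\lambda^\circ$.

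The part of $H$ that depends on the control is $(\theta|\lambda^\circ(t)|-\lambda_0)\,u^*(t)\cdot u$. Condition \eqref{max} therefore forces $0\le\lambda_0\le\theta|\lambda^\circ(t)|$ a.e. Since $\lambda^\circ$ is continuous on $[0,1)$ and vanishes at the $N$ stated times, $\lambda_0=0$, and the pair $(\lambda_0,\lambda)$ vanishes at those times.
\end{proof}

The same dynamics also give a normal example. If we maximize $\xi^\circ\cdot x(1)$ with a free endpoint, then $\lambda_0=1$, $\lambda=\lambda^\circ$, and the unique optimal control $u^*$ reverses its direction at each of the $N-1$ interior zeros.

\section{Conclusions}\label{sec:conc}

The maximum principle of Reference \cite{NT} has been extended to componentwise measures of orders, Bolza costs and closed targets, and strengthened by a pointwise nontriviality condition. Unlike in the classical theory, the multiplier pair can vanish, but it does so at most $C_\varepsilon(1+M)^{1/\alpha_*+\varepsilon}$ times. Proposition~\ref{prop} shows that the exponent $1/\alpha_*$ is optimal for two states with a common distribution having no atom at $1$, which covers all the densities allowed in Reference \cite{NT}. Because no regularity of the control is needed, the method also yields finitely many switchings for the nonlinear systems of Corollary~\ref{cor:bb}.

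Two questions are left open. We do not know whether the loss of $\varepsilon$ can be removed, even for a single order. We have also not treated pathwise state constraints, which add a measure to the adjoint system.

\end{document}
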